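# Safe Divergences for Density-Ratio Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

Density-ratio rejection abstains on inputs that lose mass in an idealized distribution, which minimizes a model's risk plus a divergence from the data. We ask which divergences are *safe*, meaning that their rejectors never do worse than accepting everything or rejecting everything, and what safety costs when the ratio is learned from labels. A convex penalty added to a φ-divergence is safe at every strength exactly when monotone contractions of the ratio cannot increase it. Total variation is the only integral probability metric that passes this test for all data distributions. Submodular penalties, the standard tools for smoothing, are all safe. However, each has worst-case regret at least of order $N^{-2/d}$ on a $d$-dimensional grid of $N$ inputs, even for affine risks. Our main result shows that safety does not force this loss. For every convex class of risks, we construct a safe divergence that attains the least-squares rate up to a factor $\log^2 N$, with a sharp oracle inequality.

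## 1 Introduction

A model with a reject option should at least not be hurt by it. Chow's rule, which abstains where the pointwise risk exceeds the cost of rejection, meets this requirement because it is optimal [1]. Other rules can fail it by discarding the inputs on which the model is right.

Soen, Husain, Schulz and Nguyen [2] derive rejectors from an *idealized distribution*. They reweight the data so that the model's risk becomes small, regularize with a φ-divergence, and threshold the resulting density ratio. Later work treats joint distributions [3] and deferral to an expert [4]. A φ-divergence handles each input separately, so it reproduces Chow's rule for whatever risk it is given. Given noisy observed losses, it reproduces the noise. To share information between inputs, a divergence has to use their geometry. Integral probability metrics (IPMs), suggested as an alternative in [2], do this. But once inputs are coupled, the ratio is no longer a function of the pointwise risk, and thresholding it need not help.

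In this work, we determine when it cannot hurt, and we show that this guarantee is compatible with nearly optimal learning. To our knowledge, neither question has been studied. The closest statistical work analyzes particular penalties that turn out to be safe. Laplacian smoothing is minimax optimal over first-order Sobolev classes for $d\le3$, and was conjectured to be suboptimal for $d\ge5$ [5, 6]. We give a lower bound for all submodular penalties at once, and then construct safe penalties that are nearly optimal for every smoothness and dimension.

Our contributions are as follows:

- We characterize safe penalties by a contraction property, which excludes every IPM except total variation (Theorem 3.4, Corollary 3.5).
- We show that every submodular penalty suffers a curse of dimensionality on a parametric problem (Theorem 4.1).
- We show that any penalty can be made safe by adding a Lipschitz term and changing its conjugate only on a set of small Gaussian measure (Theorem 4.2).
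- We deduce that safe divergences match the least-squares rate on every convex class, up to logarithms (Theorem 4.3).

## 2 Preliminaries

**Notation.** The input space $\mathcal X$ has $N\ge2$ points and carries a distribution $P$ of full support. We write $\mathrm E$ and $\mathrm{Cov}$ for the mean and covariance under $P$, and $\mathbb E$ for expectation over sampling. For $u,v\in\mathbb R^{\mathcal X}$, let $\langle u,v\rangle=\mathrm E[uv]$, $\|u\|^2=\langle u,u\rangle$ and $\bar u=u-\mathrm Eu$. Subgradients are taken in this inner product. A set $\emptyset\ne A\subsetneq\mathcal X$ is an *upper set* of $u$ if $\min_Au\ge\max_{A^c}u$, and a *strict* upper set if the inequality is strict. We use $[\![\cdot]\!]$ for the Iverson bracket and $C$ for absolute constants.

**Learning with Rejection.** Fix a model, and let $L:\mathcal X\to[0,1]$ be its expected loss at each input (denoted $L'$ in [2]). At cost $c\in[0,1]$, a rejector $r:\mathcal X\to\{0,1\}$ has risk
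$$R_c(r)=\mathrm E[(1-r)L+cr].$$
Accepting everything costs $\mathrm EL$ and rejecting everything costs $c$. The minimizer is Chow's rule $r_c^\star=[\![L\ge c]\!]$.

**Idealized Distributions.** Let $\varphi$ be lower semicontinuous and convex on $[0,\infty)$, differentiable and strictly convex on $(0,\infty)$, with $\varphi(1)=0$. A *penalty* is a convex function $J:\mathbb R^{\mathcal X}\to[0,\infty)$ with $J(0)=0$ and $J(u)=J(\bar u)$. For $\lambda>0$, the divergence $D_\varphi+J$ defines the idealized density ratio $\rho=\mathrm dQ/\mathrm dP$ by
$$\rho=\operatorname*{argmin}_{\rho\ge0,\ \mathrm E\rho=1}\ \langle\rho,L\rangle+\lambda\big(\mathrm E\varphi(\rho)+J(1-\rho)\big).\tag{1}$$
The case $J=0$ is that of [2]. A *ratio rejector* has the form $[\![\rho\le\tau]\!]$, and we allow any $\tau\ge0$.

For a positive $\rho$ of mean one, define the *score*
$$S=\mathrm EL-\lambda\big(\varphi'(\rho)-\mathrm E\varphi'(\rho)\big).$$
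Subgradients of a penalty have mean zero. Hence such a $\rho$ solves (1) if and only if
$$L=S+\lambda z\quad\text{for some }z\in\partial J(1-\rho).\tag{2}$$
The score is a strictly decreasing function of $\rho$, so $r_c=[\![S\ge c]\!]$ is a ratio rejector. When $J=0$ we have $S=L$, so this is the choice of threshold that recovers Chow's rule.

**Submodular Penalties.** A penalty is *submodular* if
$$J(u\vee v)+J(u\wedge v)\le J(u)+J(v)\quad\text{for all }u,v.$$
Examples include $\sum_{x,y}w_{xy}|u(x)-u(y)|^p$ with $w\ge0$ and $p\ge1$, which covers graph total variation and Laplacian and $p$-Laplacian smoothing. Hypergraph total variation is another example.

## 3 Rejection via Safe Divergences

**Definition 3.1.** The divergence $D_\varphi+J$ is *safe* if, for all $L$ and $\lambda$ whose ratio is positive,
$$R_c(r_c)\le\min\{\mathrm EL,\ c\}\qquad\text{for every }c\in[0,1].$$

Safety can fail badly, even when $L$ is known exactly.

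**Example 3.2.** On three points, take $P=(\frac12,\frac12-\eta,\eta)$, $L=(0,1-\eta,1)$ and a feature $f=(0,1,1)$. Let $J(u)=\frac\mu2\mathrm{Cov}(f,u)^2$, a squared maximum mean discrepancy (MMD). With $\varphi(t)=(t-1)^2/2$ and $\lambda=1$, Eq. (2) gives
$$S=L-\theta\bar f,\qquad \theta=\frac{\mu}{4+\mu}(1-\eta+2\eta^2).$$
For large $\mu$ we have $\theta>1-\eta$, and at cost $c=\theta/2$ only the second point is accepted. Every input on which the model is right is rejected. As $\eta\to0$ the risk tends to $3/4$, against $1/2$ for either trivial rule and $1/4$ for Chow's rule.

The following property is what this penalty lacks.

**Definition 3.3.** A *contraction* is a nondecreasing 1-Lipschitz map $g:\mathbb R\to\mathbb R$. A function $J$ is *contractive* on $\mathcal U\subseteq\mathbb R^{\mathcal X}$ if $J(g\circ u)\le J(u)$ for all $u\in\mathcal U$ and all contractions $g$. We omit $\mathcal U$ when it is the whole space.

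Up to additive constants, the functions $1-\rho$ with $\rho$ a positive ratio form the set $\mathcal U_1=\{u:\max\bar u<1\}$.

**Theorem 3.4.** *For a penalty $J$, the following are equivalent.*

1. *$D_\varphi+\mu J$ is safe for every $\mu>0$.*
2. *For every $\mu$, $\lambda$ and $L$ whose ratio under $D_\varphi+\mu J$ is positive, $\mathrm E[L\mid\rho>\tau]\le\mathrm EL$ for all $\tau<\max\rho$.*
3. *$J$ is contractive on $\mathcal U_1$.*

So the criterion does not depend on $\varphi$. By the second statement, it also does not depend on whether thresholds are set by a cost or by a coverage target.

An IPM has the form $|P-Q|_\Gamma$, where $|\nu|_\Gamma=\sup_{f\in\Gamma}|\nu(f)|$ is a finite seminorm on signed measures of mass zero.

**Corollary 3.5.** *Let $p\ge1$. The divergence $D_\varphi+\mu|P-Q|_\Gamma^p$ is safe for every $\mu>0$ and every $P$ if and only if $|\cdot|_\Gamma$ is a multiple of total variation.*

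Thus a Wasserstein distance or an MMD is universally safe only if it ignores the geometry of $\mathcal X$. Total variation was known to be the only nontrivial IPM that is a φ-divergence [7]. Here it is singled out by a requirement on decisions.

**Connections to Dirichlet Forms.** For quadratic $J$, contractivity is the Beurling–Deny criterion, which says that $J$ is the energy of a graph with nonnegative weights [8]. Submodular penalties are nonlinear Dirichlet forms, whose contraction properties are well studied [9, 10]. They are contractive (Lemma A.2), and hence safe. For Lovász extensions, safety also follows from the optimality of the level sets of proximal maps [11]. One-function contraction properties like ours are known to be strictly weaker than being a Dirichlet form [10]. The next section shows that this gap has large statistical consequences.

## 4 Learning with Safe Divergences

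From now on $P$ is uniform, and we observe one label per input. The observed losses $\hat L(x)\in[0,1]$ are independent with means $L(x)$. We solve (1) with $\hat L$ in place of $L$, taking $\lambda=1$ and the $\chi^2$ generator $\varphi(t)=(t-1)^2/2$. This is the case $\alpha=3$ of [2].

For a contractive penalty, the learned score and ratio are
$$\hat S=\operatorname*{argmin}_u\ \tfrac12\|u-\hat L\|^2+J(u),\qquad \hat\rho=1+\mathrm E\hat S-\hat S.\tag{3}$$
Indeed, clipping to $[0,1]$ increases neither term, so $\hat S$ takes values in $[0,1]$ and $\hat\rho>0$. The optimality condition $\hat L-\hat S\in\partial J(\hat S)$ is then (2). Safety holds for the observed losses on every sample.

We measure performance under the true risk, over all costs at once. With $\hat r_c=[\![\hat S\ge c]\!]$,
$$\mathrm{Reg}=\int_0^1\big(R_c(\hat r_c)-R_c(r_c^\star)\big)\,\mathrm dc=\tfrac12\|\hat S-L\|^2.\tag{4}$$
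This standard identity holds because $x$ contributes $|L(x)-c|$ exactly when $c$ lies between $L(x)$ and $\hat S(x)$. With $J=0$, the expected regret is half the average noise variance, however large $N$ is.

### 4.1 Submodular Penalties

**Theorem 4.1.** *Let $\mathcal X=\{0,\dots,m\}^d$, and let the losses take values in $\{0,1\}$. For every submodular penalty, at least one of the $2d+1$ risks $\frac12$, $x_j/m$ and $1-x_j/m$ has*
$$\mathbb E\,\mathrm{Reg}\ \ge\ \frac1{1250\,d^2m^2}.$$

The penalty may be designed for exactly these risks. Still, the regret is at least of order $N^{-2/d}$ for fixed $d$, and of order $1/\log^2N$ on the Boolean cube. The proof adapts Razborov's argument that submodular complexity measures are small on random Boolean functions [12]. A submodular penalty that is small enough to preserve the coordinates is too small to suppress noise.

### 4.2 Contractive Penalties

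One might expect the same of every contractive penalty. If such a penalty is small on the coordinates, it is small on everything built from them by averaging and contracting, repeated any number of times. These functions are neural networks of unbounded depth with $\ell_1$-bounded weights, for which the complexity bounds of [13, 14] grow with the depth. Moreover, a bound on global complexity would only yield a rate of $N^{-1/2}$. We instead control the convex conjugate exactly, outside a set of very small measure.

Let $\mathcal H=\{u:\mathrm Eu=0\}$, and let $\gamma$ be the standard Gaussian measure on $(\mathcal H,\langle\cdot,\cdot\rangle)$. For $F:\mathcal H\to\mathbb R$, let $F^*(z)=\sup_u\{\langle z,u\rangle-F(u)\}$. With $u_{(1)}\ge\dots\ge u_{(N)}$ the sorted values of $u$, define the Lorentz-type seminorm
$$\Lambda(u)=\sum_{k=1}^{N-1}\sigma_k\,(u_{(k)}-u_{(k+1)}),\qquad \sigma_k=\frac{\sqrt{k(N-k)}}N.$$
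It is Lipschitz with constant $\kappa=\sqrt{2\log(eN)}$ (Lemma D.1).

**Theorem 4.2.** *For every $F:\mathcal H\to[0,\infty)$ and $\delta>0$, there is a convex $M$ with $0\le M\le F$ such that $u\mapsto M(\bar u)+\delta\Lambda(u)$ is contractive and*
$$\gamma\{z:M^*(z)\ne F^*(z)\}\le Ne^{-\delta^2/2}.$$

The proof partitions the exceptional set into cells and translates each cell toward higher Gaussian density. Monotonicity keeps the translated cells disjoint, so the original cells must have been small. This is a finite version of the change of variables for monotone shifts [15].

### 4.3 Regret Bounds

Let $\mathcal F$ be a nonempty compact convex subset of $\{f:\|f\|\le1\}$, and put $K=\{\bar f-\bar f':f,f'\in\mathcal F\}$. The local Gaussian width of $\mathcal F$, modulo constants, is
$$w(r)=\frac1{\sqrt N}\int\max_{v\in K,\ \|v\|\le r}\langle z,v\rangle\,\mathrm d\gamma(z).$$
If $w(\varepsilon)\le\varepsilon^2$, then $\varepsilon^2$ is the usual risk bound for least squares over $\mathcal F$ with an intercept [16, 17].

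**Theorem 4.3.** *Suppose that $N^{-1/2}\le\varepsilon\le1$ and $w(\varepsilon)\le\varepsilon^2$. There is a contractive penalty $J$, depending only on $\mathcal F$ and $\varepsilon$, such that for every $L$ and every law of the losses,*
$$\mathbb E\,\mathrm{Reg}\ \le\ \frac12\min_{f\in\mathcal F}\|L-f\|^2+C\min\Big\{\varepsilon^2\log^2N,\ \ w(\infty)+\frac{\log^2N}N\Big\}.$$

By (4), the first term is the regret of the best plug-in rule from $\mathcal F$ when its members take values in $[0,1]$. It appears with constant one.

**Corollary 4.4.** *In each of the following settings, a safe divergence achieves the stated expected regret.*

1. *If $L$ lies in a given subspace of dimension $k\ge1$: at most $Ck\log^2N/N$.*
2. *If $\mathcal X\subset[0,1]^d$ and $L$ is the restriction of a function in the unit Hölder ball of any order $s>0$: at most $C_{s,d}(\log^2N/N)^{2s/(2s+d)}$.*
3. *If $L$ lies in the convex hull of $n\ge2$ given risks: at most $C\sqrt{\log n/N}$.*

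The first two are the parametric and nonparametric [18] minimax rates, up to logarithms. The third is the classical rate of convex aggregation for large dictionaries [19], with no extra logarithm. For affine risks, the two classes of penalties compare as follows.

| Worst-case regret | Grid, fixed $d$ | Cube $\{0,1\}^d$ |
|---|---|---|
| Every submodular penalty | $\Omega(N^{-2/d})$ | $\Omega(d^{-2})$ |
| Some contractive penalty | $O(\log^2N/N)$ | $O(d^32^{-d})$ |

## 5 Limitations and Conclusions

Safety of a penalty is a contraction property, and imposing it costs at most logarithmic factors relative to the least-squares bound. The polynomial or exponential loss of standard smoothing penalties comes from submodularity.

Our penalty is convex, but it is defined through an infimum, and we have no efficient way to evaluate it. The regret bounds concern fresh labels at the observed inputs. We do not know whether some logarithmic factor in Theorem 4.3 is necessary. Finally, any estimator can be made harmless on its training sample by falling back to a trivial rule. That repair leaves the framework (1), whereas our guarantee comes from the divergence itself.

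## References

[1] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.

[2] A. Soen, H. Husain, P. Schulz, V. Nguyen. Rejection via learning density ratios. arXiv:2405.18686.

[3] A. Soen. A connection between learning to reject and Bhattacharyya divergences. arXiv:2505.05273.

[4] A. Soen, R. Thobaben, J. Jaldén, R. Nock. Density-ratio losses for post-hoc learning to defer. arXiv:2605.19557.

[5] V. Sadhanala, Y.-X. Wang, R. Tibshirani. Total variation classes beyond 1d. arXiv:1605.08400.

[6] A. Green, S. Balakrishnan, R. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529.

[7] B. Sriperumbudur, K. Fukumizu, A. Gretton, B. Schölkopf, G. Lanckriet. On the empirical estimation of integral probability metrics. *Electron. J. Stat.*, 2012.

[8] A. Beurling, J. Deny. Espaces de Dirichlet I. *Acta Math.*, 1958.

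[9] G. Brigati, I. Hartarsky. The normal contraction property for non-bilinear Dirichlet forms. arXiv:2205.02928.

[10] G. Brigati, L. Dello Schiavo. Non-linear Dirichlet functionals: Markovianity, locality, invariance. arXiv:2510.02942.

[11] F. Bach. Shaping level sets with submodular functions. *NIPS*, 2011.

[12] A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, 1992.

[13] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. arXiv:1712.06541.

[14] J. Nakhleh, R. Nowak. Deep neural variation spaces. arXiv:2607.05546.

[15] A. S. Üstünel, M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.

[16] S. Chatterjee. A new perspective on least squares under convex constraint. *Ann. Statist.*, 2014.

[17] P. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.*, 2018.

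[18] C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.

[19] A. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.

[20] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

---

# Supplementary Material

## A Proof of Theorem 3.4

**Lemma A.1.** *Let $J$ be finite, convex and invariant under adding constants, and let $\mathcal U$ be $\mathcal U_1$ or $\mathbb R^{\mathcal X}$. The following are equivalent.*

*(i) $J$ is contractive on $\mathcal U$.*

*(ii) $J(u)\le J(u+t1_A)$ whenever $A$ is an upper set of $u$, $t\ge0$ and $u+t1_A\in\mathcal U$.*

*(iii) $\langle z,1_A\rangle\ge0$ whenever $u\in\mathcal U$, $z\in\partial J(u)$ and $A$ is a strict upper set of $u$.*

*Proof.* A contraction does not increase $\max u-u(x)$, so it preserves $\mathcal U$. In the setting of (ii), $u=g\circ(u+t1_A)$ for the contraction $g(s)=s-\min\{(s-a)_+,t\}$, where $a=\max_{A^c}u$. Conversely, any $g\circ u$ is obtained from $u$, up to a constant, by shrinking the gaps between consecutive values one at a time. So (i) and (ii) are equivalent.

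Assume (ii), and take $u,z,A$ as in (iii). For small $t>0$, $A$ is an upper set of $u-t1_A$. Therefore
$$J(u)\ge J(u-t1_A)\ge J(u)-t\langle z,1_A\rangle,$$
which gives (iii).

Assume (iii), and take $u,t,A$ as in (ii). For $0<s<t$, $A$ is a strict upper set of $u+s1_A\in\mathcal U$. A subgradient at that point gives $J(u+t1_A)\ge J(u+s1_A)$. Let $s\to0$. ∎

*Proof of Theorem 3.4.* Let $\rho>0$ be the ratio for the penalty $\mu J$. By (2), $L=S+\lambda\mu z$ with $z\in\partial J(1-\rho)$ and $\mathrm Ez=0$. For $A=\{S\ge c\}$,
$$\begin{aligned}
\mathrm EL-R_c(r_c)&=\mathrm E(S-c)_++\lambda\mu\langle z,1_A\rangle,\\
c-R_c(r_c)&=\mathrm E(c-S)_++\lambda\mu\langle z,1_A\rangle,\\
\mathrm{Cov}(L,1_A)&=\mathrm{Cov}(S,1_A)+\lambda\mu\langle z,1_A\rangle.
\end{aligned}\tag{5}$$
The first term on each right side is nonnegative. As $c$ ranges over $\mathbb R$, the set $A$ ranges over $\emptyset$, $\mathcal X$ and the strict upper sets of $1-\rho$. Statement 2 says that $\mathrm{Cov}(L,1_A)\ge0$ for all these sets. By Lemma A.1, statement 3 therefore implies statements 1 and 2.

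Suppose that statement 3 fails. By Lemma A.1, there are a centered $u\in\mathcal U_1$, a subgradient $z\in\partial J(u)$ and a strict upper set $A$ of $u$ with $\langle z,1_A\rangle<0$. Put
$$\rho=1-u,\qquad v=\mathrm E\varphi'(\rho)-\varphi'(\rho),\qquad L=\tfrac12+\lambda(v+\mu z).$$
By (2), $\rho$ is the idealized ratio of $L$, and $S=\frac12+\lambda v$. Taking $c=\min_AS$ gives $\{S\ge c\}=A$.

Each right side of (5) now has the form $\lambda(a+\mu\langle z,1_A\rangle)$, with $a$ independent of $\lambda$ and $\mu$. Choose $\mu$ so large that all three are negative. Then choose $\lambda$ so small that $L$ and $S$ take values in $[0,1]$. Statements 1 and 2 both fail. ∎

**Lemma A.2.** *Submodular penalties are contractive.*

*Proof.* Fix $A$ and $t\ge0$, and let $\psi(u)=J(u+t1_A)-J(u)$. By submodularity, $\psi$ is nonincreasing in the coordinates outside $A$. Also $\psi(u)=J(u-t1_{A^c})-J(u)$, so $\psi$ is nondecreasing in the coordinates in $A$. If $A$ is an upper set of $u$, comparison with the constant function $a=\max_{A^c}u$ gives $\psi(u)\ge\psi(a)=J(t1_A)\ge0$. Apply Lemma A.1. ∎

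## B Proof of Corollary 3.5

The penalty is $J_P^p$, where $J_P(u)=|\bar uP|_\Gamma$. By Theorem 3.4 and homogeneity, safety for all $\mu$ is equivalent to contractivity of $J_P$ on the whole space.

For total variation, let $A$ be an upper set of $u$ and let $s=\operatorname{sign}\bar u$. Then $\mathrm{Cov}(s,1_A)\ge0$, so for $t\ge0$,
$$\mathrm E\big|\overline{u+t1_A}\big|\ge\mathrm{Cov}(s,u+t1_A)\ge\mathrm E|\bar u|.$$
Lemma A.1 gives contractivity.

Conversely, suppose that every $J_P$ is contractive. Let $\nu$ have mass zero and no zero coordinate, and let the function $f$ represent a subgradient of $|\cdot|_\Gamma$ at $\nu$. Then $\nu(f)=|\nu|_\Gamma$, and $f-\mathrm Ef\in\partial J_P(\nu/P)$ for every $P$.

Fix $x\ne y$. Let $P$ give mass $\eta^2$ to $x$, mass $\eta$ to each point other than $x$ and $y$, and the remaining mass to $y$. If $\nu(x)>0$, then $\{x\}$ is a strict upper set of $\nu/P$ for small $\eta$. Lemma A.1 gives $f(x)\ge\mathrm Ef$, and letting $\eta\to0$ gives $f(x)\ge f(y)$. If $\nu(x)<0$, the upper set $\mathcal X\setminus\{x\}$ gives $f(x)\le f(y)$ in the same way.

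Write $\mathrm{TV}(\nu)=\nu(\{\nu>0\})$ and $q(\nu)=|\nu|_\Gamma/\mathrm{TV}(\nu)$. We have shown that $f=q(\nu)1_{\{\nu>0\}}$ up to a constant. So on each open orthant of the space of mass-zero measures, $|\cdot|_\Gamma$ is differentiable with gradient $q\nabla\mathrm{TV}$. Thus $\nabla q=0$, and $q$ is constant on each orthant.

By continuity, $q$ takes finitely many values on the nonzero measures of mass zero. For $N\ge3$ this set is connected, so $q$ is constant. For $N=2$ the space is a line, and every seminorm on it is a multiple of TV. ∎

## C Proof of Theorem 4.1

Let $\epsilon^2$ be the largest value of $\mathbb E\|\hat S-L\|^2$ among the $2d+1$ risks. By (4), it suffices to show that $\epsilon\ge1/(25dm)$.

**Coordinate cuts have small penalty.** Since $\hat L-\hat S\in\partial J(\hat S)$ and $J(0)=0$,
$$J(\hat S)\le\langle\hat L-\hat S,\hat S\rangle\le\langle\hat L-L,\hat S-L\rangle+\langle\hat L-L,L\rangle+\langle L-\hat S,L\rangle.$$
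Hence $\mathbb EJ(\hat S)\le\epsilon/2+0+\epsilon=3\epsilon/2$.

Draw learned scores $S_j^+$ and $S_j^-$ for the risks $x_j/m$ and $1-x_j/m$. Let $\Omega$ be the set of inputs at which all $2d$ scores are within $1/(4m)$ of their risks. By Markov's inequality, $\mathbb EP(\Omega^c)\le32dm^2\epsilon^2$.

Put $a=1/(2m)$, and for $1\le i\le m$ define
$$T_{j,i}^\pm=\min\Big\{\Big(S_j^\pm-\frac{i-3/4}m\Big)_+,\ a\Big\}.$$
On $\Omega$ we have $T_{j,i}^+=a[\![x_j\ge i]\!]$ and $T_{j,m+1-i}^-=a[\![x_j<i]\!]$. For a constant $t$, submodularity gives $J(u\wedge t)+J(u\vee t)\le J(u)$. Cutting repeatedly and using $J\ge0$ yields
$$\sum_iJ(T_{j,i}^\pm)\le J(S_j^\pm).$$

**A random function has small penalty.** Condition on the scores. Start with a constant function $U$, equal to $0$ or $a$ with equal probability, and process the pairs $(j,i)$ in turn. At each step, put $T=T_{j,i}^+$ and $T'=T_{j,m+1-i}^-$, and draw independent copies $U_1,U_2$ of $U$. Following [12], form
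$$V=(U_1\wedge T)\vee(U_2\wedge T'),\qquad V'=(U_1\vee T)\wedge(U_2\vee T').$$
Submodularity and $J\ge0$ give
$$\begin{aligned}
J(V)+J(V')&\le J(U_1\wedge T)+J(U_2\wedge T')+J(U_1\vee T)+J(U_2\vee T')\\
&\le J(U_1)+J(U_2)+J(T)+J(T').
\end{aligned}$$
Replace $U$ by $V$ or $V'$, with equal probability. The expected penalty grows by at most $(J(T)+J(T'))/2$, and the values stay in $[0,a]$.

On $\Omega$, each of $V$ and $V'$ uses one copy of $U$ where $x_j\ge i$ and the other copy elsewhere. By induction, $U$ takes independent fair values in $\{0,a\}$ on the cells into which the processed cuts divide $\Omega$. At the end these cells are single points. Averaging over the scores gives $\mathbb EJ(U)\le3d\epsilon/2$.

**Suppressing noise requires a large penalty.** Set $\hat L=U/a$ on $\Omega$, and use fresh fair coins elsewhere. Then $\hat L$ is a sample for the risk $\frac12$. Let $\hat S$ be its score, and put $\xi=\hat L-\frac12$ and $e=\hat S-\frac12$. The subgradient $\hat L-\hat S=\xi-e$ has mean zero, so
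$$J(U)\ge\langle\xi-e,U-e\rangle\ge\langle\xi,U\rangle-\|e\|(\|\xi\|+\|U\|)\ge\langle\xi,U\rangle-\|e\|.$$
We have $\mathbb E\langle\xi,U\rangle=\frac a4\,\mathbb EP(\Omega)$ and $\mathbb E\|e\|\le\epsilon$. Therefore
$$\Big(\frac{3d}2+1\Big)\epsilon\ge\frac{1-32dm^2\epsilon^2}{8m}.$$
If $\epsilon<1/(25dm)$, the left side is below $1/(10m)$ and the right side is above it, a contradiction. ∎

## D Proof of Theorem 4.2

For a set $A$ of size $k\in\{1,\dots,N-1\}$, let $b_A=(1_A-k/N)/\sigma_k$. This is a unit vector of $\mathcal H$.

**Lemma D.1.** *The function $\Lambda$ is convex and $\kappa$-Lipschitz. If $A$ is an upper set of $u$ and $s\ge0$, then $\Lambda(u+sb_A)=\Lambda(u)+s$.*

*Proof.* Adding $sb_A$ widens the $k$-th gap by $s/\sigma_k$ and leaves the other gaps unchanged. This proves the identity.

Summing by parts, $\Lambda(u)=\sum_{k=1}^Na_ku_{(k)}$ with $a_k=\sigma_k-\sigma_{k-1}$. The sequence $\sigma_k$ is concave, so $a_k$ decreases. By the rearrangement inequality, $\Lambda(u)$ is the maximum of $\sum_ka_ku(x_k)$ over all orderings of $\mathcal X$. Each of these linear maps has norm $(N\sum_ka_k^2)^{1/2}$. For $k\le(N+1)/2$,
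$$0\le a_k\le\frac{\sqrt k-\sqrt{k-1}}{\sqrt N}\le\frac1{\sqrt{kN}},\qquad a_{N+1-k}=-a_k.$$
Hence $N\sum_ka_k^2\le2\log(eN)$. ∎

**Lemma D.2.** *Let $(u_i,t_i)$ be finitely many points of $\mathcal H\times\mathbb R$, and let $i(z)$ be the smallest index maximizing $\langle z,u_i\rangle-t_i$. Let $I$ be a set of indices, with unit vectors $b_i$ such that $\langle b_i-b_j,u_i-u_j\rangle\ge0$ for all $i,j\in I$. Then*
$$\gamma\{z:\ i(z)\in I,\ \langle z,b_{i(z)}\rangle\le-\delta\}\le e^{-\delta^2/2}.$$

*Proof.* For $i\in I$, let $B_i=\{z:i(z)=i,\ \langle z,b_i\rangle\le-\delta\}$. Take $z\in B_i$ and $z'\in B_j$ with $i<j$. Then
$$\langle z,u_i-u_j\rangle\ge t_i-t_j>\langle z',u_i-u_j\rangle.$$
It follows that $\langle(z+\delta b_i)-(z'+\delta b_j),u_i-u_j\rangle>0$. So the sets $B_i+\delta b_i$ are pairwise disjoint, and
$$1\ge\sum_{i\in I}\gamma(B_i+\delta b_i)=\sum_{i\in I}\int_{B_i}e^{-\delta\langle z,b_i\rangle-\delta^2/2}\,\mathrm d\gamma(z)\ge e^{\delta^2/2}\sum_{i\in I}\gamma(B_i).\qquad∎$$

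*Proof of Theorem 4.2.* A *derivation* is a finite sequence of pairs $(u_i,t_i)\in\mathcal H\times[0,\infty)$, each labelled with one of the following justifications.

- *Base:* $t_i=F(u_i)$.
- *Mixture:* $(u_i,t_i)$ is a convex combination of earlier pairs.
- *Step of size $k$:* there are $j<i$, $s>0$ and an upper set $A_i$ of $u_i$ with $|A_i|=k$, such that $u_j=u_i+sb_{A_i}$ and $t_i=t_j+\delta s$.

Let $\mathcal D$ be the set of pairs that occur in some derivation, and define
$$M(u)=\inf\{t:(u,t)\in\mathcal D\}.$$
Derivations can be concatenated, so $\mathcal D$ and $M$ are convex. Clearly $0\le M\le F$. Appending a step shows that $M(u)\le M(u+sb_A)+\delta s$ for every upper set $A$ of $u$. By Lemmas D.1 and A.1, $u\mapsto M(\bar u)+\delta\Lambda(u)$ is contractive.

Fix a derivation, and suppose that
$$\max_i\{\langle z,u_i\rangle-t_i\}>F^*(z).\tag{6}$$
The first maximizer $i=i(z)$ is not a base pair, by (6). It is not a mixture, because all earlier pairs have strictly smaller values. So it is a step. Its value exceeds that of its predecessor $j$, which means that $\langle z,b_{A_i}\rangle<-\delta$.

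Now let $i$ and $j$ be any two steps of the same size $k$. The set $A_i$ carries the $k$ largest values of $u_i$, so $\langle b_{A_i}-b_{A_j},u_i\rangle\ge0$. Adding the same inequality with $i$ and $j$ exchanged gives
$$\langle b_{A_i}-b_{A_j},u_i-u_j\rangle\ge0.$$
Lemma D.2 thus applies to the steps of each size. The event (6) has measure at most $Ne^{-\delta^2/2}$, whatever the length of the derivation.

Finally, choose a countable dense subset of $\mathcal D$, and concatenate derivations of its members one after another. The maxima in (6) increase to $\sup_{(u,t)\in\mathcal D}\{\langle z,u\rangle-t\}=M^*(z)$. So $\{M^*>F^*\}$ is an increasing union of events of the form (6), and it satisfies the same bound. Since $M\le F$, we have $M^*\ge F^*$ everywhere. ∎

## E Proof of Theorem 4.3

Write $|z|_K=\max_{v\in K}\langle z,v\rangle$. We first show that it suffices for this seminorm to be small with some probability, even an exponentially small one.

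**Lemma E.1.** *Suppose that $\gamma\{|z|_K\le a\sqrt N\}\ge e^{-H}$, where $a,H\ge0$. Then some contractive penalty satisfies, for every $L$ and every law of the losses,*
$$\mathbb E\|\hat S-L\|^2\le\min_{f\in\mathcal F}\|L-f\|^2+4a+C\,\frac{(H+\log N)\log N}N.$$

*Proof.* Let $\delta^2=2(H+\log 4N)$, and choose $B$ with $\gamma\{\|z\|>B\}\le e^{-H}/4$. Apply Theorem 4.2 to $F(u)=B\min_{f\in\mathcal F}\|u-\bar f\|$, and set
$$J(u)=\frac2{\sqrt N}\big(M(\bar u)+\delta\Lambda(u)-M(0)\big).$$
This function is convex and contractive, and $J(0)=0$. It is nonnegative because the zero map is a contraction. So $J$ is a penalty. Also $M(\bar f)=0$ for all $f\in\mathcal F$.

**A convex set of harmless noise.** Consider the closed convex set
$$\mathcal G=\big\{z\in\mathcal H:\ \langle z,u-\bar f\rangle\le M(u)+a\sqrt N\ \text{ for all }u\in\mathcal H,\ f\in\mathcal F\big\}.$$
For $\|z\|\le B$ we have $F^*(z)=\max_{f\in\mathcal F}\langle z,\bar f\rangle$. Hence $z\in\mathcal G$ whenever $\|z\|\le B$, $M^*(z)=F^*(z)$ and $|z|_K\le a\sqrt N$. The first two conditions each fail with probability at most $e^{-H}/4$. So $\gamma(\mathcal G)\ge e^{-H}/2$.

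Talagrand's inequality [20] states that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\,\|\,\gamma)$ for every probability measure $\nu$. Taking $\nu=\gamma(\cdot\mid\mathcal G)$ gives
$$\int\operatorname{dist}(z,\mathcal G)^2\,\mathrm d\gamma\le2(H+\log2)\le\delta^2.\tag{7}$$

**From Gaussian to bounded noise.** Let $\xi=\hat L-L$, and let $G$ have independent standard normal coordinates. A centered variable in $[-1,1]$ is dominated in convex order by a random sign. A random sign is dominated by $\sqrt{\pi/2}\,G(x)$, as one sees by conditioning on the sign of $G(x)$, and hence by $2G(x)$. By independence, $\mathbb E\Psi(\xi)\le\mathbb E\Psi(2G)$ for every convex $\Psi$.

The vector $\sqrt N\,\bar G$ has law $\gamma$, and $\operatorname{dist}(\cdot,\mathcal G)^2$ is convex. By (7), the variable $D=\operatorname{dist}(\sqrt N\,\bar\xi/2,\mathcal G)$ satisfies $\mathbb ED^2\le\delta^2$.

**The oracle inequality.** Fix $f\in\mathcal F$, and let $u=\hat S-\mathrm E\hat S$. The definition of $\mathcal G$ and Lemma D.1 give, respectively,
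$$\begin{aligned}
\langle\bar\xi,u-\bar f\rangle&\le2a+\tfrac2{\sqrt N}\big(M(u)+D\|u-\bar f\|\big),\\
J(f)-J(\hat S)&\le\tfrac2{\sqrt N}\big(-M(u)+\delta\kappa\|u-\bar f\|\big).
\end{aligned}$$
Put $\beta=2(D+\delta\kappa)/\sqrt N$. Since $\hat L-\hat S=\bar L+\bar\xi-u$ is a subgradient of $J$ at $\hat S$,
$$\langle u-\bar L,u-\bar f\rangle\le\langle\bar\xi,u-\bar f\rangle+J(f)-J(\hat S)\le2a+\beta\|u-\bar f\|.$$
Twice the left side equals $\|u-\bar L\|^2+\|u-\bar f\|^2-\|\bar L-\bar f\|^2$. Using $2\beta t-t^2\le\beta^2$, we obtain
$$\|\hat S-L\|^2=\|u-\bar L\|^2+(\mathrm E\xi)^2\le\|L-f\|^2+4a+\beta^2+(\mathrm E\xi)^2.$$
The claim follows from $\mathbb E\beta^2\le8\delta^2(1+\kappa^2)/N$ and $\mathbb E(\mathrm E\xi)^2\le1/(4N)$. ∎

**Lemma E.2.** *If $N^{-1/2}\le\varepsilon\le1$ and $w(\varepsilon)\le\varepsilon^2$, then*
$$\gamma\{|z|_K\le19\varepsilon^2\sqrt N\}\ge\tfrac12\,\varepsilon^{12N\varepsilon^2}.$$

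*Proof.* Put $R=\varepsilon\sqrt N\ge1$, and let
$$W(z)=\max\{\langle z,v\rangle:\ v\in\sqrt NK,\ \|v\|\le R\}.$$
Then $W\ge0$ and $\int W\,\mathrm d\gamma=Nw(\varepsilon)\le R^2$. As $W$ is $R$-Lipschitz, the Gaussian Poincaré inequality gives $\int W^2\,\mathrm d\gamma\le R^4+R^2\le2R^4$.

Let $\Pi$ be the metric projection onto $\sqrt NK$, and let $q(z)=\langle z,\Pi z\rangle$. Since $0\in K$, we have $\|\Pi z\|^2\le q$. If $\|\Pi z\|\le R$, then $q\le W$. Otherwise, rescaling $\Pi z$ to norm $R$ gives $q\le W\|\Pi z\|/R\le W\sqrt q/R$, so $q\le W^2/R^2$. Thus $\int q\,\mathrm d\gamma\le3R^2$.

The map $\Pi$ is 1-Lipschitz and is the gradient of a convex function. Almost everywhere, its derivative is therefore symmetric with eigenvalues in $[0,1]$. Gaussian integration by parts gives $\int\operatorname{div}\Pi\,\mathrm d\gamma=\int q\,\mathrm d\gamma$. By Markov's inequality, the set
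$$\mathcal E=\{q+\operatorname{div}\Pi\le12R^2\}$$
has measure at least $1/2$.

The map $T(z)=z-(1-\varepsilon)\Pi z$ is Lipschitz and injective. It satisfies $\|Tz\|\le\|z\|$, because $\|\Pi z\|^2\le q$. Since $1-(1-\varepsilon)t\ge\varepsilon^t$ on $[0,1]$, its Jacobian determinant is at least $\varepsilon^{\operatorname{div}\Pi}$. Changing variables gives
$$\gamma(T\mathcal E)\ge\varepsilon^{12R^2}\gamma(\mathcal E)\ge\tfrac12\varepsilon^{12R^2}.$$

Finally, $\Pi z$ maximizes $\langle z-\Pi z,\cdot\rangle$ over $\sqrt NK$, and $K$ lies in the ball of radius 2. So for $z\in\mathcal E$,
$$|Tz|_K\le|z-\Pi z|_K+\varepsilon|\Pi z|_K\le\frac q{\sqrt N}+2\varepsilon\sqrt q\le19\varepsilon^2\sqrt N.\qquad∎$$

*Proof of Theorem 4.3.* By Lemma E.2, Lemma E.1 applies with $a=19\varepsilon^2$ and $H=\log2+6N\varepsilon^2\log N$. Since $N\varepsilon^2\ge1$, this gives the remainder $C\varepsilon^2\log^2N$.

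By Markov's inequality, Lemma E.1 also applies with $a=2w(\infty)$ and $H=\log2$. This gives the remainder $C(w(\infty)+\log^2N/N)$. Use the penalty with the smaller remainder, and apply (4). ∎

## F Proof of Corollary 4.4

The penalties of Theorem 4.3 are contractive, so they are safe by Theorem 3.4.

For a subspace $V$ of dimension $k$, take $\mathcal F=\{f\in V:\|f\|\le1\}$. This set contains the orthogonal projection of $L$ onto $V$. As $w(r)\le r\sqrt{k/N}$, we may take $\varepsilon^2=k/N$ and obtain
$$\mathbb E\,\mathrm{Reg}\le\tfrac12\operatorname{dist}(L,V)^2+Ck\log^2N/N.\tag{8}$$
This proves the first claim.

For the second, divide $[0,1]^d$ into $m^d$ equal cubes. Let $V$ consist of the restrictions to $\mathcal X$ of piecewise polynomials of degree at most $\lceil s\rceil-1$. Then $\dim V\le C_{s,d}\,m^d$, and Taylor's theorem gives $\operatorname{dist}(L,V)\le C_{s,d}\,m^{-s}$. Apply (8) with $m=\lceil(N/\log^2N)^{1/(2s+d)}\rceil$.

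For the third, let $\mathcal F$ be the convex hull of the given risks. Then $K$ is the convex hull of at most $n^2$ vectors of norm at most one. The Gaussian maximal inequality gives $w(\infty)\le2\sqrt{\log n/N}$. Since $\log^2N/N\le C/\sqrt N$, the second bound of Theorem 4.3 completes the proof. ∎
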